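# A LINEAR BOUND ON THE NUMBER OF STEPS OF THE DUAL METHOD FOR WELL-SCALED RANDOM QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

The dual method of Goldfarb and Idnani, with the most violated constraint rule and in exact arithmetic, is analyzed on random strictly convex quadratic programs with $n$ variables and $O(n)$ constraints. If $q$ constraints have positive optimal multipliers, the method needs at least $q$ basis changes. On the random test problems with which it was introduced, we prove that $O(\kappa(1+R)q)$ basis changes suffice with probability tending to one. Here $\kappa$ is the condition number of the Hessian and $R$ measures the multipliers against the slacks. The bound holds for every $q\le n$, including solutions at a vertex. If $\kappa$ and $R$ are bounded, $q\to\infty$ and $q=o(n)$, the number of basis changes is $(1+o(1))q$. A bound proportional to $q$ is also proved for arbitrary constraint normals after a random perturbation of fixed relative size. It requires the number of nearly active constraints to be at most a fixed fraction of $n$, and its factor depends on $\kappa$ and on the scaled distance to the unconstrained minimum.

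*Key words:* Positive Definite Quadratic Programming, Dual Algorithms, Average Number of Steps, Smoothed Analysis, Random Matrices.

## 1. Introduction

Our subject is the number of steps that the dual method of Goldfarb and Idnani [10] takes on the problem

$$\text{minimize}\quad f(x)=a^{\mathrm T}x+\tfrac12x^{\mathrm T}Gx, \tag{1.1a}$$

$$\text{subject to}\quad s(x)\equiv C^{\mathrm T}x-b\ge0. \tag{1.1b}$$

The $n\times n$ matrix $G$ is symmetric and positive definite with condition number $\kappa$, and the columns of $C$ are the normals $n_1,\dots,n_m$. The method starts at the unconstrained minimum $x^0$ with an empty active set. Each step, or basis change, adds or drops one constraint. If the optimal multipliers are unique and $q$ of them are positive, at least $q$ steps are therefore needed.

The case for the method rests on the experimental finding that it stays close to this lower bound. In [10] it dropped no constraint at all on 110 of 168 random problems. It worked hardest when the solution was a vertex far from $x^0$. The theory in [10] gives only finite termination.

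Several approaches to bounding the work of such methods have since been developed. In the worst case, the closely related methods of Wolfe and of Lawson and Hanson are exponential [5, 6]. There are upper bounds in terms of condition measures [9, 12], but measures of this kind can be exponentially bad on random data [13]. The classical probabilistic analyses of the simplex method [1, 3, 18, 19] treat parametric rules, not greedy ones. Linear bounds are known for orthogonal matching pursuit [20], but they require every set of several times $q$ columns to be well conditioned. This is impossible when $m>n$ and $q$ is close to $n$.

In this paper we show that the unmodified dual method comes within a constant factor of the lower bound on well-scaled random problems. Throughout, $m\le\alpha n$ for a fixed $\alpha\ge1$, and constants may depend on $\alpha$.

- On the test problems of [10] the method takes $O(\kappa(1+R)q)$ steps with probability tending to one, for every $q\le n$ (Theorem 4). Here the slacks of the inactive constraints range over $(0,1)$ and the positive multipliers over $(0,R\|G\|)$.
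- If moreover $\kappa$ and $R$ are bounded, $q\to\infty$ and $q=o(n)$, only $o(q)$ drops occur (Theorem 5).
- Let arbitrary normals of length at most one be perturbed by random vectors of a fixed typical length. With high probability the method then takes $O(\kappa(1+\|x^*-x^0\|/(\tau\sqrt n))q)$ steps, simultaneously for all $G$, $a$ and $b$ for which at most $(1-\varepsilon)n$ constraints have slack less than $\tau$ at the solution $x^*$. The constant depends on $\varepsilon$ and on the size of the perturbation (Theorem 2). Theorem 3 gives a model in which the hypothesis on the slacks holds automatically.

We know of no earlier bound proportional to $q$ for the dual method on these models. The dependence on $R$ means that our results do not extend to the linear programming limit $R\to\infty$.

Section 2 estimates the progress made in one iteration, and Section 3 turns this estimate into a count of iterations. Section 4 contains the facts about random matrices that we need. Perturbed problems are treated in Section 5 and the test problems in Section 6. In Section 7 we compare our arguments with earlier ones, and in Section 8 we comment on their scope.

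## 2. Notation and preliminaries

Unmarked norms are Euclidean or spectral. The vector $w_J$ consists of the entries of $w$ indexed by $J$, and $w^-$ is the negative part of $w$. The letters $K$ and $c$ denote positive constants whose values may change from line to line. Multiplying $f$ by a positive number does not change the path of the method, so in all proofs we take $\|G\|=1$. Then $I\preceq G^{-1}\preceq\kappa I$.

We recall the method from [10, Section 3]. It maintains a point $x$, an active set $A$ with linearly independent normals $N$, and multipliers $u\ge0$ in $\mathbb R^m$ such that $Gx+a=Cu$. An *iteration* starts from an *S-pair*, at which $s_j(x)=0$ for $j\in A$ and $u_j=0$ for $j\notin A$. If $x$ is feasible the method stops. Otherwise it selects the index $p$ of the most negative slack.

It then raises $u_p$ at unit speed, adjusting $x$ and $u_A$ so that the slacks in $A$ remain zero. A constraint is dropped from $A$ when its multiplier would otherwise become negative. The iteration ends, and $p$ is added to $A$, when $s_p$ reaches zero. On a feasible problem this always happens. The slack $s_p$ grows at the rate

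$$n_p^{\mathrm T}Hn_p=\min_y\,(n_p-Ny)^{\mathrm T}G^{-1}(n_p-Ny)\le\kappa\,\operatorname{dist}(n_p,\operatorname{span}N)^2, \tag{2.1}$$

where $H=G^{-1}-G^{-1}N(N^{\mathrm T}G^{-1}N)^{-1}N^{\mathrm T}G^{-1}$. Every drop undoes an earlier addition, so the number of steps is at most twice the number of iterations.

Suppose that (1.1) is feasible. Let $x^*$ be its solution, $s^*=s(x^*)$, and $u^*$ an optimal multiplier vector. Put $B=\{j:u_j^*>0\}$, $q=|B|$ and $Q=C^{\mathrm T}G^{-1}C$. For $u\ge0$ we write $w=u-u^*$ and define the *gap* and the *missing set* by

$$\Delta(u)=\tfrac12w^{\mathrm T}Qw+s^{*\mathrm T}u,\qquad M=M(u)=\{j\in B:u_j=0\}.$$

The function $\Delta$ is convex, it vanishes at $u^*$, and its gradient is $Qw+s^*=s(x)$. Also

$$\|Cw\|^2\le2\Delta(u),\qquad s^{*\mathrm T}u\le\Delta(u),\qquad w_M=-u_M^*. \tag{2.2}$$

**Lemma 1.** *The gap never increases. Suppose that an iteration starts from $u$ with largest violation $v>0$, and that $n_p^{\mathrm T}Hn_p\le h$ throughout it. Then*

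$$0<\Delta(u)\le v\|u_M^*\|_1,$$

*and the iteration reduces the gap by at least*

$$\frac{v^2}{2h}\ge\frac{\Delta(u)^2}{2h\|u_M^*\|_1^2}. \tag{2.3}$$

**Proof.** Only the multipliers in $A\cup\{p\}$ change, and the slacks in $A$ are zero. Hence the gap falls at the rate $-s_p\ge0$. When $u_p=t$ this rate is at least $v-ht$, and integration gives the reduction $v^2/(2h)$.

If $\Delta(u)=0$ then $Cw=0$ and $x=x^*$, which contradicts $v>0$. At an S-pair, $u_j>0$ implies $s_j(x)=0$. By convexity,

$$\Delta(u)\le s(x)^{\mathrm T}(u-u^*)=-\sum_{j\in M}u_j^*s_j(x)\le v\|u_M^*\|_1.\qquad\square$$

Suppose that $2h\|u_M^*\|_1^2\le W$ for all iterations that start with gap at most $\Delta^+$. By (2.3) each of them increases $1/\Delta$ by at least $1/W$. Therefore

$$\text{at most } 1+W/\Delta^- \text{ iterations start with gap in } [\Delta^-,\Delta^+]. \tag{2.4}$$

## 3. Counting iterations

A rate of convergence usually leads to a count that involves the logarithm of the smallest multiplier. The following argument avoids all logarithms.

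**Theorem 1.** *Suppose that $n_p^{\mathrm T}Hn_p\le h$ in every step, and that*

$$\|u_{M(u)}^*\|^2\le\Lambda\,\Delta(u) \tag{3.1}$$

*at every S-pair visited. Then the method takes at most $8h\Lambda q$ iterations. Moreover, once $\Lambda\Delta$ is at most the sum of squares of the $k$ smallest entries of $u_B^*$, at most $8h\Lambda k$ further iterations are started.*

**Proof.** Let $u_{(1)}\le\dots\le u_{(q)}$ be the entries of $u_B^*$, and put $y_i=u_{(1)}^2+\dots+u_{(i)}^2$ and $y_0=0$. Let $\Phi$ be the continuous function with $\Phi(0)=0$ whose slope is $1/u_{(i)}$ on $(y_{i-1},y_i)$ and zero beyond $y_q$. It is concave and nondecreasing, and

$$\int_0^{y_k}\Phi'(y)^2\,dy=k.$$

For $M\subseteq B$, the number $\|u_M^*\|_1$ is the integral of $\Phi'$ over a set of measure $\|u_M^*\|^2$. Since $\Phi'$ is nonincreasing, $\|u_M^*\|_1\le\Phi(\|u_M^*\|^2)$.

Consider an iteration that reduces $\Lambda\Delta$ from $y$ to $y'$. By (2.3) and (3.1),

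$$y-y'\ge \frac{y^2}{2h\Lambda\,\Phi(y)^2}.$$

Since $\Phi(t)/t$ is nonincreasing, it follows that

$$\int_{y'}^{y}\Bigl(\frac{\Phi(t)}t\Bigr)^2dt\ge\frac1{2h\Lambda}.$$

The intervals $(y',y)$ of different iterations are disjoint. Hardy's inequality [11, Theorem 327] gives

$$\int_0^Y\Bigl(\frac{\Phi(t)}t\Bigr)^2dt\le4\int_0^Y\Phi'(t)^2dt,\qquad 0<Y\le\infty.$$

Taking $Y=\infty$ and $Y=y_k$ proves the two assertions. $\square$

## 4. Random matrices

From now on $\Xi$ denotes a matrix with $n$ rows, columns $\xi_j$ and independent entries. The entries are either all standard normal or all uniform on $[-\sqrt3,\sqrt3]$. If $\Xi$ has $m\le\alpha n$ columns, then with probability at least $1-Ke^{-cn}$,

$$\tfrac12\sqrt n\le\|\xi_j\|\le2\sqrt n\quad\text{for all } j. \tag{4.1}$$

Let $\Xi$ have $\nu$ columns, let $V$ be a fixed $n\times d$ matrix with orthonormal columns, and put $Y=V^{\mathrm T}\Xi$. There is an absolute constant $K$ such that, for all $t>0$, all unit vectors $w$ and all $y\in\mathbb R^d$,

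$$\Pr\{\|Y\|>K(\sqrt d+\sqrt\nu+\sqrt t)\}\le e^{-t}, \tag{4.2}$$

$$\Pr\{\|Yw-y\|\le t\sqrt d\}\le(Kt)^d. \tag{4.3}$$

To obtain (4.2), note that $\mathrm E\exp(t\,z^{\mathrm T}Yw)\le e^{t^2/2}$ for unit vectors $z$ and $w$, and take a union bound over $\frac14$-nets of the two spheres. Here and below we use that, for $\eta\le1$, the unit sphere of $\mathbb R^k$ has an $\eta$-net with at most $(3/\eta)^k$ points.

For (4.3) we use a theorem of Rudelson and Vershynin [16]. If a random vector has independent coordinates with densities at most $\beta$, then its projection onto any $d$-dimensional subspace has density at most $(K\beta)^d$. We apply this first to each row of $\Xi$ with $d=1$, and then to the vector $\Xi w$.

**Lemma 2.** *Let $X$ be a random $d\times\nu$ matrix with $\nu\le\beta d$. Suppose that $\Pr\{\|Xw\|\le t\}\le(K_1t)^d$ for all unit vectors $w$ and all $t>0$. Let $0<\theta<1$ and $L\ge1$. Then there is $\mu=\mu(\beta,K_1,\theta,L)>0$ such that, except with probability $e^{-d}$, the inequality $\|X\|\le L$ implies $\|Xw\|\ge\mu\|w\|$ for all $w$ with at most $(1-\theta)d$ nonzero entries.*

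**Proof.** For each admissible support take a $(\mu/L)$-net of the unit vectors with that support. If the implication fails, some point $w$ of a net has $\|Xw\|\le2\mu$. The probability of this is at most

$$2^\nu(3L/\mu)^{(1-\theta)d}(2K_1\mu)^d\le(2^\beta\cdot6LK_1\mu^\theta)^d,$$

which is at most $e^{-d}$ for small $\mu$. $\square$

Lemma 2 says nothing about vectors with $d$ or more nonzero entries, and these are the ones that arise near a vertex. Sign restrictions make up for the missing rows.

**Lemma 3.** *There are absolute constants $\varepsilon_0,c_0,K>0$ with the following property. Let the columns of $Y=V^{\mathrm T}\Xi$ be partitioned into fixed sets $J$ and $T$, with $|J|\le d$ and $|T|\le\varepsilon_0d$. Then, with probability at least $1-Ke^{-c_0d}$,*

$$\|w\|\le K\bigl(\|Yw\|/\sqrt d+\|w_J^-\|\bigr)\quad\text{for all } w. \tag{4.4}$$

**Proof.** By appending independent columns we may assume that $|J|=d$. We shall choose $\varepsilon_0\le\frac1{10}$, and we may assume that $d\ge\max\{15,1/\varepsilon_0\}$. Put $X=Y/\sqrt d$. By (4.2), (4.3) and Lemma 2, the following hold except with probability $3e^{-d}$:

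- $\|X\|\le L$;
- $\|Xw\|\ge\mu_1\|w\|$ when $w$ has at most $d/2$ nonzero entries;
- $\|Xw\|\ge\mu_2\|w\|$ when $w$ has at most $(1-\varepsilon_0)d$ nonzero entries.

Here $L$ and $\mu_1$ do not depend on $\varepsilon_0$, and we may take $\mu_2\le\mu_1/4$. Fix such an $X$.

Let $E$ be spanned by the eigenvectors of $X^{\mathrm T}X$ with eigenvalues less than $\mu_2^2$. This space meets a coordinate subspace of dimension $\lfloor(1-\varepsilon_0)d\rfloor$ only in zero. Hence $\dim E\le2\varepsilon_0d+1\le3\varepsilon_0d$.

Let $z\in E$ be a unit vector. Write $z=z_1+z_2$, where $z_1$ retains the $\lfloor d/2\rfloor$ entries of largest modulus. Then

$$\mu_1(1-\|z_2\|)\le\|Xz_1\|\le\mu_1/4+L\|z_2\|,$$

so $\|z_2\|\ge c_1$ for some $c_1\in(0,1)$ independent of $\varepsilon_0$. Every retained entry therefore has modulus at least $c_1/\sqrt{2d}$. At least $d/3$ of these entries lie in $J$.

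Let $\Theta$ be a diagonal matrix of independent random signs. By Hoeffding's inequality, at least $d/8$ of those entries are negative in $\Theta z$, except with probability $e^{-c_2d}$, where $c_2$ is absolute. In that case $\|(\Theta z)_J^-\|\ge c_1/4$. Choose $\varepsilon_0$ so that $(24/c_1)^{3\varepsilon_0}\le e^{c_2/2}$. A union bound over a $(c_1/8)$-net of the unit sphere of $E$ shows that, except with probability $e^{-c_2d/2}$,

$$\|(\Theta z)_J^-\|\ge c_1\|z\|/8\quad\text{for all } z\in E.$$

Given any $w$, write $\Theta w=z+z'$ with $z\in E$ and $z'\perp E$. Then

$$\|z'\|\le\|X\Theta w\|/\mu_2,\qquad c_1\|z\|/8\le\|w_J^-\|+\|z'\|.$$

This proves (4.4) for $Y\Theta$, which has the same distribution as $Y$. $\square$

## 5. Bounds on the number of steps: Perturbed quadratic programs

Let $0<\varepsilon<1$ and $L\ge1$.

**Definition 1.** The matrix $C$ is *$(\varepsilon,L)$-regular* if its columns have length at most $L$ and there is a matrix $V$ with orthonormal columns such that

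- $\|V^{\mathrm T}C\|\le L$, and
- $\|V^{\mathrm T}Cw\|\ge\|w\|/L$ for all $w$ with at most $(1-\varepsilon/2)n$ nonzero entries.

A regular matrix may have nearly singular square submatrices, and we do not exclude that the method visits them.

**Lemma 4.** *Let $C$ be $(\varepsilon,L)$-regular and $\|G\|=1$. Suppose that (1.1) is feasible and that $s_j^*<\tau$ for at most $(1-\varepsilon)n$ indices, where $\tau>0$. Then the number of steps is at most*

$$K(\varepsilon,L)\,\kappa\Bigl(1+\frac{\|u^*\|}{\tau\sqrt n}\Bigr)q.$$

**Proof.** Let $u\ge0$ and $\Delta=\Delta(u)$. On the indices with $s_j^*\ge\tau$ we have $w_j=u_j$, and by (2.2) these entries sum to at most $\Delta/\tau$. Let $w''$ consist of all but the $\lfloor\varepsilon n/2\rfloor$ largest of them. Then

$$\|w''\|^2\le\|w''\|_\infty\|w''\|_1\le\frac{2\Delta^2}{\tau^2\varepsilon n}.$$

The vector $w'=w-w''$ has at most $(1-\varepsilon/2)n$ nonzero entries and agrees with $w$ on $B$. Hence

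$$\|u_M^*\|\le\|w'\|\le L\|Cw\|+L^2\|w''\|\le L\sqrt{2\Delta}+\frac{\sqrt2L^2\Delta}{\tau\sqrt{\varepsilon n}}.$$

Multiply by $\|u_M^*\|$. In the first term use $\|u_M^*\|L\sqrt{2\Delta}\le\frac12\|u_M^*\|^2+L^2\Delta$, and in the second use $\|u_M^*\|\le\|u^*\|$. This gives (3.1) with

$$\Lambda=2L^2\Bigl(1+\frac{\sqrt2\|u^*\|}{\tau\sqrt{\varepsilon n}}\Bigr).$$

By (2.1), Theorem 1 applies with $h=\kappa L^2$. $\square$

Now let $\bar C$ be any $n\times m$ matrix with columns of length at most one, let $0<\sigma\le1$, and put

$$C=\bar C+\sigma\,\Xi/\sqrt n. \tag{5.1}$$

Each normal is thus moved by a vector of length about $\sigma$.

**Theorem 2.** *Let $m\le\alpha n$ and let $C$ be given by (5.1). There are $K$ and $c$, depending only on $\alpha$, $\varepsilon$ and $\sigma$, such that the following holds with probability at least $1-Ke^{-cn}$. For all $G$, $a$, $b$ and $\tau>0$ such that (1.1) is feasible and at most $(1-\varepsilon)n$ constraints have $s_j^*<\tau$, the number of steps lies between $q$ and*

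$$K\kappa\Bigl(1+\frac{\|x^*-x^0\|}{\tau\sqrt n}\Bigr)q.$$

**Proof.** Let the columns of $V$ span the orthogonal complement of the $\lfloor\varepsilon n/4\rfloor$ leading left singular vectors of $\bar C$. Their number is $d\ge(1-\varepsilon/4)n$. The squared singular values of $\bar C$ sum to at most $m$, so $\|V^{\mathrm T}\bar C\|^2\le4\alpha/\varepsilon$. By (4.2), $\|\Xi\|\le K\sqrt n$ except with probability $e^{-n}$. This bounds both $\|V^{\mathrm T}C\|$ and the lengths of the normals.

By (4.3), Lemma 2 applies to $X=V^{\mathrm T}C$ with $K_1=K/\sigma$ and $\theta=\varepsilon/4$. Since $(1-\varepsilon/4)d\ge(1-\varepsilon/2)n$, the matrix $C$ is $(\varepsilon,L)$-regular with the stated probability, for some $L=L(\alpha,\varepsilon,\sigma)$.

The normals active at $x^*$ are then linearly independent. So $u^*$ is unique, and every constraint in $B$ must be added. Finally,

$$\|u^*\|\le L\|Cu^*\|=L\|G(x^*-x^0)\|\le L\|x^*-x^0\|,$$

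and Lemma 4 gives the upper bound. $\square$

The hypothesis on the slacks can be weakened when $b$ is random. It can be removed when, in addition, the origin is well inside the feasible region and $a$ is random.

**Theorem 3.** *Let $m\le\alpha n$, let $C$ be given by (5.1), and let $G$ be fixed. Let $b_1,\dots,b_m$ be independent of each other and of $C$, with densities at most $1/\sigma$.*

(a) *For fixed $a$, the following holds with probability at least $1-Ke^{-cn}$. If (1.1) is feasible and $q\le(1-\varepsilon)n$, then the number of steps is at most $K\kappa(1+\|x^*-x^0\|/\sqrt n)q$. The constants depend only on $\alpha$, $\varepsilon$ and $\sigma$.*

(b) *Suppose also that $b_j\le-1$ for all $j$, that $\|G\|=1$, and that $a=-Rz$ with $R>0$ and $z$ an independent standard normal vector. Then, with probability at least $1-K/n$, the number of steps is at most $Kq$, where $K$ depends only on $\alpha$, $\sigma$, $\kappa$ and $R$.*

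**Proof.** (a) Choose $u^*$ so that the normals in $B$ are linearly independent, and fix a set $S$ of indices. Consider the event that (1.1) is feasible, $S\cap B=\emptyset$, and $s_j^*<\tau$ for all $j\in S$. On this event $x^*$ equals the solution of the problem without the constraints in $S$, and that solution does not depend on $b_S$. The event therefore has probability at most $(\tau/\sigma)^{|S|}$.

Taking $|S|=1$ and $\tau\to0$ shows that, almost surely, only the constraints in $B$ are active. In particular $u^*$ is unique. Next take $|S|=\lceil\varepsilon n/2\rceil$ and $\tau=\sigma e^{-2(\alpha+1)/\varepsilon}$, and sum over at most $2^m$ sets. Except with probability $e^{-n}$, fewer than $\varepsilon n/2$ constraints outside $B$ have $s_j^*<\tau$. Now apply Theorem 2 with $\varepsilon/2$ in place of $\varepsilon$.

(b) We show that $n-q\ge cn$ with probability at least $1-K/n$. Condition on $b$ and on a matrix $C$ for which (4.1) holds, so that $\|n_j\|\le3$. The set

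$$P=\{x:\ \|x\|_\infty\le1,\ |n_j^{\mathrm T}x|\le1\text{ for all }j\}$$

consists of feasible points. By Šidák's inequality [17], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence $\operatorname{vol}P\ge c^n$.

By Urysohn's inequality, the mean width of $P$ is at least that of a ball of equal volume. So the mean of $\max_{x\in P}z^{\mathrm T}x$ is at least $cn$. This maximum is a $\sqrt n$-Lipschitz function of $z$, so its variance is at most $n$. With probability at least $1-K/n$ there is thus an $x\in P$ with $z^{\mathrm T}x\ge cn/2$. For $0\le t\le1$ we then have

$$f(x^*)\le f(tx)\le-tRcn/2+t^2n/2.$$

Choosing a small fixed $t$ gives $z^{\mathrm T}x^*\ge-f(x^*)/R\ge c'n$.

The map $F(z)=x^*$ is Lipschitz with constant $\kappa R$, and $F(0)=0$. The second-order Stein identity [2], which holds for Lipschitz maps, gives

$$\mathrm E\,(z^{\mathrm T}F-\operatorname{div}F)^2=\mathrm E\,\|F\|^2+\mathrm E\operatorname{tr}\bigl((\nabla F)^2\bigr)\le2\kappa^2R^2n.$$

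Hence $\operatorname{div}F\ge c'n/2$ with probability at least $1-K/n$.

By the proof of (a), almost surely the active normals are independent and have positive multipliers. There $\nabla F=RH$, where $H$ is formed from the normals in $B$. This matrix has rank $n-q$ and norm at most $\kappa$. Thus $n-q\ge c'n/(2\kappa R)$.

Finally, $\|x^*-x^0\|\le2\kappa R\|z\|\le4\kappa R\sqrt n$ except with exponentially small probability. Part (a), applied conditionally on $a$, completes the proof. $\square$

## 6. Bounds on the number of steps: Randomly generated test problems

The *test problems* of [10, Section 5] are built around a known solution. Fix $G$, $x^*$, a number $R>0$ and a set $B$ of $q$ indices, where $1\le q\le\min\{m,n\}$. Make the following choices independently.

- Take $n_j=\xi_j/\|\xi_j\|$ for all $j$.
- For $j\in B$, take $u_j^*$ uniform on $(0,R\|G\|)$ and $s_j^*=0$.
- For $j\notin B$, take $s_j^*$ uniform on $(0,1)$ and $u_j^*=0$.

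Then set $b=C^{\mathrm T}x^*-s^*$ and $a=Cu^*-Gx^*$. Almost surely $u^*$ is the only optimal multiplier vector.

**Theorem 4.** *Let $m\le\alpha n$. There is a constant $K=K(\alpha)$ such that, with probability at least $1-Kn^{-1/11}$, the number of steps on a test problem lies between $q$ and $K\kappa(1+R)q$.*

In the well-conditioned problems of [10], the eigenvalues of $G$ are $(1+o(1))n/2$ with high probability. The multipliers are at most $81m$, and $m\le3n$. Thus $\kappa$ and $R$ stay bounded as $n$ grows, and the theorem gives $O(q)$ steps for all those problem types.

Suppose first that $q\le n/2$. Use the proof of Theorem 2 with $\bar C=0$ and $\sigma=1$, and rescale the columns by means of (4.1). This shows that $C$ is $(\frac14,L)$-regular except with probability $Ke^{-cn}$. By Chernoff's bound, with the same exception, at most $n/4$ indices outside $B$ have $s_j^*<1/(8\alpha)$. Since $\|u^*\|\le R\sqrt n$, Lemma 4 proves the theorem in this case.

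Now let $q>n/2$. We may assume that $n$ is large. Near a vertex, a missing constraint contributes little to the gap, because its normal is almost spanned by the others. By (2.1), the same circumstance makes the steps long. We show that the two effects cancel at every scale.

Let $k_0$ be the power of two in $[n^{1/10},2n^{1/10})$. For each power of two $k$ with $k_0\le k\le n/2$ put

$$\delta=\frac kn,\qquad\lambda=\log\frac{en}k,\qquad\varphi=\frac{n-q+k}n,\qquad\Delta_k=\frac{R^2\varphi k\delta^2}{(1+R)\lambda^2}.$$

**Lemma 5.** *With probability at least $1-K/n$, the following hold for all these $k$, all $u\ge0$ with $\Delta(u)\le\Delta_k$, and all $p$:*

$$\|u_M^*\|_1\le KRk\delta\lambda, \tag{6.1}$$

$$\operatorname{dist}\bigl(n_p,\operatorname{span}\{n_j:j\in B\setminus(M\cup\{p\})\}\bigr)^2\le K\varphi\lambda^2. \tag{6.2}$$

**Proof.** We may assume (4.1) and, by (4.2), that $\|C\|\le K$. By Chernoff's bound we may also assume the following, for all integers $i\ge n^{1/20}$ and all our $k$:

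(i) at most $2i$ indices in $B$ have $u_j^*\le Ri/n$;

(ii) at most $i$ indices outside $B$ have $s_j^*<i/(2\alpha n)$;

(iii) the $k$ smallest entries of $u_B^*$ are at most $4R\delta$.

Fix $k$, and let $J$ index the entries in (iii). This set is independent of $C$. Put $\ell=\lfloor c_3k/\lambda\rfloor$. We choose $c_3=c_3(\alpha)$ so small that $3\ell\le\varepsilon_0k$ and $(em/3\ell)^{3\ell}\le e^{c_0k/2}$, where $\varepsilon_0$ and $c_0$ come from Lemma 3. For large $n$ we have $\ell\ge n^{1/20}$ and $\ell\ge c_3k/(2\lambda)$.

Let $T$ be a set of at most $3\ell$ indices outside $J$. Condition on the normals in $B\setminus(J\cup T)$. There are at most $q-k$ of them, so we can choose $V$ with $d=\varphi n$ orthonormal columns orthogonal to them all. Apply Lemma 3 to the columns $V^{\mathrm T}\xi_j$, $j\in J\cup T$, with the coefficients $y_j/\|\xi_j\|$. Together with (4.1) it gives

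$$\|y_T\|\le K\bigl(\|Cy\|/\sqrt\varphi+\|y_J^-\|\bigr)\quad\text{for all } y \text{ supported on } B\cup T. \tag{6.3}$$

Since $d\ge k$, the choice of $\ell$ ensures that (6.3) holds for all such $T$ at once, except with probability $Ke^{-c_0k/2}$.

Now let $u\ge0$ satisfy $\Delta(u)\le\Delta_k$. We form $T$ from three sets, each of size at most $\ell$. In the last two, all available indices are taken if there are fewer than $\ell$.

- $T_1$ contains the indices outside $B$ with $s_j^*<\ell/(2\alpha n)$.
- $T_2$ contains the $\ell$ indices outside $B\cup T_1$ with the largest $u_j$.
- $T_3$ contains the $\ell$ indices of $M\setminus J$ with the largest $u_j^*$.

Let $w''$ be the part of $w$ outside $B\cup T_1\cup T_2$. By (2.2) the entries of $u$ outside $B\cup T_1$ sum to at most $2\alpha n\Delta_k/\ell$. Hence

$$\|w''\|\le2\alpha n\Delta_k\ell^{-3/2}\le KR\delta\sqrt{\varphi k}.$$

Also $\|Cw\|\le\sqrt{2\Delta_k}\le R\delta\sqrt{2\varphi k}$. Because $u\ge0$, (iii) gives

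$$\|w_J^-\|\le\|u_J^*\|\le4R\delta\sqrt k.$$

Applying (6.3) to $y=w-w''$, we obtain

$$\|u_{T_3}^*\|\le KR\delta\sqrt k.$$

Consequently $\|u_{T_3}^*\|_1\le KRk\delta$. Every other index $j\in M$ either lies in $J$ or satisfies $u_j^*\le\|u_{T_3}^*\|/\sqrt\ell$. In both cases $u_j^*\le KR\delta\sqrt\lambda$. By (i) there are at most $Kk\sqrt\lambda$ such indices. This proves (6.1), and it shows that $|M|\le Kk\lambda$.

For (6.2), fix $p$ and any set $M\subseteq B$ of this size. The span in (6.2) is independent of $\xi_p$, and almost surely its codimension is at most $n-q+|M|+1$. There are at most $\exp(Kk\lambda^2)$ pairs $(M,p)$. Apply (4.2) with $\nu=1$ and with $t$ a sufficiently large multiple of $k\lambda^2$. Except with probability $e^{-k}$, the squared distance from $\xi_p$ to the span is at most $K(n-q+k\lambda^2)$ for all pairs. With (4.1) this gives (6.2).

The exceptional probabilities sum to less than $K/n$. $\square$

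It remains to show that a positive gap cannot be very small.

**Lemma 6.** *Put $g=Rn^{-11/10}\sqrt{(n-q+1)/n}$. With probability at least $1-Kn^{-1/11}$, every $u\ge0$ with $M(u)\ne\emptyset$ satisfies*

$$\Delta(u)\ge\frac{g^2}{8(1+R)}.$$

**Proof.** For $j\in B$ let $\rho_j$ be the distance from $n_j$ to the span of the other normals in $B$. By (4.3),

$$\Pr\{\|\xi_j\|\rho_j\le t\sqrt{n-q+1}\}\le\min\{1,Kt\}.$$

Integrate over the independent variable $u_j^*$. The probability that (4.1) holds and $u_j^*\rho_j<g$ is then seen to be at most $Kn^{-11/10}\log n$. So, with the stated probability, $u_j^*\rho_j\ge g$ for all $j\in B$, and also $s_i^*\ge n^{-11/10}$ for all $i\notin B$.

Let $j\in M(u)$, and project $Cw$ onto the orthogonal complement of the other normals in $B$. By (2.2),

$$g\le u_j^*\rho_j\le\|Cw\|+\sum_{i\notin B}u_i\le\sqrt{2\Delta}+n^{11/10}\Delta.$$

One of the last two terms is at least $g/2$. Since $n^{-11/10}\ge g/R$, either case gives the assertion. $\square$

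**Proof of Theorem 4 for $q>n/2$.** Assume the conclusions of Lemmas 5 and 6. We divide the iterations into three groups according to the gap at which they start.

*Large gaps.* For the largest $k$ we have $\Delta_k\ge cR^2n/(1+R)$. The bounds $h=\kappa$ and $\|u_M^*\|_1\le Rn$ are always valid. By (2.4), at most $K\kappa(1+R)n$ iterations start with a gap above this $\Delta_k$.

*Intermediate gaps.* Suppose that an iteration starts with gap at most $\Delta_k$. The gap remains so throughout the iteration. At every moment the active set contains $B\setminus(M(u)\cup\{p\})$, where $u$ is the current multiplier vector. By (2.1), (6.1) and (6.2) we may use (2.4) with

$$W_k=K\kappa\varphi R^2k^2\delta^2\lambda^4.$$

For $k>k_0$ we have $c\Delta_k\le\Delta_{k/2}<\Delta_k$. The number of iterations that start with gap in $[\Delta_{k/2},\Delta_k]$ is therefore at most

$$1+\frac{W_k}{\Delta_{k/2}}\le K\kappa(1+R)\,k\log^6\frac{en}k.$$

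Note that $\varphi$ has cancelled. The sum of $k\log^6(en/k)$ over the powers of two $k\le n$ is $O(n)$.

*Small gaps.* By Lemmas 1 and 6, no iteration starts with gap below $g^2/(8(1+R))$. For $k=k_0$ we have $g^2\ge R^2n^{-11/5}\varphi/k_0$. The number of iterations that start with gap at most $\Delta_{k_0}$ is therefore at most

$$1+\frac{8(1+R)W_{k_0}}{g^2}\le K\kappa(1+R)k_0^5n^{1/5}\lambda^4\le K\kappa(1+R)n^{7/10}\log^4(en).$$

The total is $O(\kappa(1+R)n)$, and $n<2q$. $\square$

When few constraints are active we can determine the constant.

**Theorem 5.** *Consider test problems with $m\le\alpha n$ and with $\kappa$ and $R$ bounded. Let $q\to\infty$ and $q/n\to0$. Then, with probability tending to one, the method makes $o(q)$ drops and takes $(1+o(1))q$ steps.*

**Proof.** All statements in this proof hold with probability tending to one. By Theorem 4, every active set has $O(q)$ elements.

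Put $\gamma=\operatorname{tr}(G^{-1})/n$, so that $1\le\gamma\le\kappa$. For a unit vector $y$, the entries of $\Xi y$ are independent and subgaussian with mean zero and variance one. For $0<\eta<1$ the Hanson–Wright inequality [15] therefore gives

$$\Pr\{|(\Xi y)^{\mathrm T}G^{-1}\Xi y-\gamma n|>\eta n\}\le2e^{-c\eta^2n}.$$

The $\frac14$-nets of the unit vectors on all supports of size $O(q)$ contain $e^{o(n)}$ points in total. Also $\|\xi_j\|^2/n\to1$ uniformly in $j$. Hence every principal submatrix of $Q$ of order $O(q)$ differs from $\gamma I$ by $o(1)$ in norm, uniformly. In particular we may take $h=(1+o(1))\gamma$.

At an S-pair, the slacks indexed by $B\cup A$ are thus

$$s_j=s_j^*+\gamma w_j+e_j,\qquad\|e\|=o(\|w\|).$$

If $u_j>0$, then $s_j=0$ and either $s_j^*=0$ or $w_j>0$. Therefore $\gamma|w_j|\le|e_j|$ and $s_j^*\le|e_j|$ for these $j$. It follows that

$$\Delta=(1+o(1))\tfrac12\gamma\|u_M^*\|^2,\qquad -s_M=\gamma u_M^*-e_M,\qquad\|e\|=o(\|u_M^*\|). \tag{6.4}$$

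By the law of large numbers, uniformly for $0\le r\le1$, the entries of $u_B^*$ not exceeding $Rr$ number $(r+o(1))q$, and their squares sum to $R^2q(r^3/3+o(1))$. Define $t$ by

$$\Delta=\gamma R^2qt^3/6.$$

Initially $t=1+o(1)$. Fix $0<\theta<\frac12$, and consider an iteration that starts with $t\ge\theta$. By (6.4), the indices of $M$ with $u_j^*>(1-\theta)tR$ account for a fraction at least $\theta-o(1)$ of $\|u_M^*\|^2$. One of them therefore has $|e_j|=o(u_j^*)$, and so

$$v\ge(1-\theta-o(1))\gamma Rt.$$

By Lemma 1 the gap falls by at least $\frac12(1-\theta-o(1))^2\gamma R^2t^2$. Since $t^3$ is convex, $t$ falls by at least $(1-\theta-o(1))^2/q$. So at most $(1+o(1))q/(1-\theta)^2$ iterations start with $t\ge\theta$.

By (6.4), Theorem 1 applies with $\Lambda=3/\gamma$ and $h=2\gamma$. Once $t<\theta$ we have $\Lambda\Delta<R^2q\theta^3/2$. This is less than the sum of squares of the $\lceil2\theta q\rceil$ smallest entries of $u_B^*$. Hence at most $48\lceil2\theta q\rceil$ iterations remain.

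As $\theta$ is arbitrary, there are $(1+o(1))q$ iterations. The final active set is $B$, so the number of drops equals the number of iterations less $q$. $\square$

## 7. Relationship to other analyses

The closest earlier result known to us is Zhang's theorem [20] that orthogonal matching pursuit recovers a $q$-sparse vector in $O(q)$ iterations under restricted eigenvalue conditions. Foucart and Koslicki [8] pointed out the kinship between that algorithm and the Lawson–Hanson method. The idea that a greedy method can finish in $O(q)$ iterations despite making wrong choices comes from this literature.

Theorem 1 plays the part of Zhang's induction over the sizes of the coefficients. It needs only the growth condition (3.1) and a bound on the lengths of the normals. For example, if $Q$ is nonsingular it gives at most $16q\max_jQ_{jj}/\lambda_{\min}(Q)$ iterations. The vertex case of Theorem 4 lies outside the range of restricted eigenvalue conditions. There the optimal normals already form an ill-conditioned square matrix, and any further column makes them dependent.

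Estimates of the type (2.3) are standard for conditional gradient and active set methods [9, 12]. Fujishige, Kitahara and Végh [9] bound the number of Lawson–Hanson iterations by a polynomial in the dimensions, the norm of the matrix and its circuit imbalance. Rademacher and Shu [13] prove polynomial smoothed conditioning for simplices. They also show that Gaussian matrices with proportionally more columns than rows have square submatrices with exponentially small singular values. Our bounds avoid this obstacle because they never require the current basis to be well conditioned.

Several other ingredients are borrowed. Splitting off the largest entries of a vector with small $\ell_1$ norm is usual in compressed sensing [4]. Lemma 2 is a standard net argument. The distinction between sparse and spread vectors in Lemma 3, and the removal of columns by projection in Lemma 5, follow Rudelson and Vershynin [14]. Lemma 3 is a quantitative form of the principle that a sign-restricted variable costs less than a full dimension, for which see Donoho and Tanner [7].

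## 8. Observations

With the factorizations of [10], a step costs $O(mn+n^2)$ operations. For bounded $\alpha$, $\kappa$ and $R$, Theorem 4 shows that with high probability a test problem is solved exactly in $O(n^3)$ operations. This is a constant multiple of the cost of the Cholesky factorization of $G$.

The selection rule enters only through Lemma 1. If the chosen violation is always at least $\theta$ times the largest one, the upper bounds of Theorems 1–4 remain valid after multiplication by $\theta^{-2}$.

Our constants are large and do not predict the counts at the sizes tested in [10]. The bounds hold with high probability, and we have not bounded expectations. For the ill-conditioned problems of [10], $\kappa$ grows with $n$, so Theorem 4 does not give a linear bound there.

Finally, the bounds grow with $q$ and with the distance from $x^0$ to $x^*$, the two quantities that governed the work in the experiments of [10]. We do not know the true dependence on the second. As $R\to\infty$ the method comes to resemble the dual simplex method with Dantzig's rule, and a polynomial bound uniform in $R$ appears to need different ideas.
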